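# Gradient Descent Provably Needs Nearly $n^2/\lambda_0^4$ Neurons in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

Du, Zhai, Póczos and Singh proved that gradient descent trains a two-layer ReLU network to zero loss once its width is of order $n^6/\lambda_0^4$. Here $n$ is the sample size and $\lambda_0$ is the least eigenvalue of the limiting Gram matrix. Far smaller networks can already interpolate the data and have a positive definite Gram matrix at initialization, so one might blame the proof for this requirement. We show that much of it is real. For every $\varepsilon>0$ we construct non-parallel inputs with labels $\pm1$ on which a network of width $m\ge n^{2-\varepsilon}/\lambda_0^4$ converges, with high probability, to a spurious local minimum that misclassifies a training point. Conversely, width $O(n^2\log^4 n/\lambda_0^4)$ suffices for every data set with $\lambda_0\le n^{-7}$. For polynomially small $\lambda_0$, the worst-case width for reaching zero loss is therefore $n^{2\pm o(1)}/\lambda_0^4$, no matter how long one trains.

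## 1 Introduction

Neural networks trained by gradient methods fit even random labels (Zhang et al., 2017), and over-parameterization is the usual explanation. Du et al. (2019) made this explanation rigorous for the network and loss
$$f(\mathbf W,\mathbf a,x)=\frac1{\sqrt m}\sum_{r=1}^m a_r\,\sigma(w_r\cdot x),\qquad L(\mathbf W)=\frac12\sum_{i=1}^n(y_i-u_i)^2 .$$
Here $\sigma(s)=\max(s,0)$, $u_i=f(\mathbf W,\mathbf a,x_i)$ and $\|x_i\|=1$. The weights $w_r\sim N(0,\mathbf I)$ and the uniform signs $a_r$ are independent. The signs stay fixed, and the first layer follows gradient descent:
$$w_r(t+\eta)=w_r(t)+\frac{\eta a_r}{\sqrt m}\sum_i (y_i-u_i(t))\,\mathbb I\{w_r(t)\cdot x_i\ge0\}\,x_i,\qquad t=0,\eta,2\eta,\dots \tag{1}$$
Let $\lambda_0$ be the least eigenvalue of the matrix $\mathbf H^\infty_{ij}=(x_i\cdot x_j)\,\mathbb P(w\cdot x_i\ge0,\ w\cdot x_j\ge0)$. They showed that $\lambda_0>0$ for non-parallel inputs. They also showed that (1) converges linearly to zero loss if $m\gtrsim n^6/\lambda_0^4$ and $\eta\lesssim\lambda_0/n^2$. They suggested that the width could be reduced, pointing to landscape results that need only $n/d$ neurons in dimension $d$.

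Song and Yang (2019) improved $n^6$ to $n^4$, but the factor $\lambda_0^{-4}$ remained. These proofs keep the Gram matrix close to its initial value. At smaller widths the network could leave that regime and still reach zero loss, perhaps more slowly. Deciding how much width is needed therefore requires following the nonlinear dynamics for infinite time.

We do this for exactly the model above. Theorem 3.1 shows that gradient descent can stay bounded away from zero loss forever at width $n^{2-\varepsilon}/\lambda_0^4$. Thus no convergence theorem can hold at width $n^a/\lambda_0^b$ if $b<4$, or if $b=4$ and $a<2$. Theorem 4.1 gives a matching guarantee.

**Analysis Technique Overview.** Consider three nearby inputs on a line, with labels $+,-,+$. They can be fitted only if some neuron has its kink between them. We arrange the remaining data so that gradient descent removes all such kinks permanently.

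The first ingredient is a fine grid with checkerboard labels. Almost every halfspace is nearly balanced on it. Below width $n^{2-\varepsilon}/\lambda_0^4$, the neurons whose kinks cross the grid therefore cannot fit it. We tilt the grid slightly, so that its labels are also a very steep linear function. The other neurons then learn this function, and in doing so they drift far in a direction of our choice.

The second ingredient uses one such drift to sweep every kink out of the triple. The third uses two more drifts, with different time scales, to move first the positive and then the negative neurons away from the triple. The triple's remaining residual then exerts no force on any neuron, and the iterates converge. A corrected energy function handles the oscillation of discrete steps across kinks.

**Notations.** We write $[n]=\{1,\dots,n\}$ and $s_+=\max(s,0)$. For a quantity $F$ along the trajectory, $\Delta F(t)=F(t+\eta)-F(t)$, and $\int F$ denotes $\eta$ times the sum over steps. The entrywise $j$-th power of a matrix is $\mathbf G^{\circ j}$. If $\mathbf G$ is the Gram matrix of the inputs, the Taylor series of arcsine gives
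$$\mathbf H^\infty=\tfrac14\mathbf G+\sum_{j\ge2\text{ even}}c_j\mathbf G^{\circ j},\qquad c_j\asymp j^{-3/2}, \tag{2}$$
and every term is positive semidefinite.

## 2 Comparison with Previous Results

**Sufficient Widths.** For arbitrary data in model (1), the best previous bound we know is $\tilde O(n^4/\lambda_0^4)$, due to Song and Yang (2019); see also Oymak and Soltanolkotabi (2020). Better bounds are known for random inputs and for other parameterizations (Nguyen, 2021; Razborov, 2022). Munteanu et al. (2022) obtain $O(n^2/\lambda_0^2)$ with a coupled initialization and without the factor $1/\sqrt m$. Theorem 3.1 shows that their bound does not extend to model (1).

**Necessary Widths.** The lower bounds we know for this model come from representation or from rank at initialization. They are of order $n$ or, up to logarithms, of the order of the inverse margin or separation (Munteanu et al., 2022; Becchetti et al., 2026). Our networks are far wider than these bounds, and the obstruction comes from the dynamics.

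**Convergence to Bad Minima.** Spurious local minima of ReLU networks are well known (Safran and Shamir, 2018; Yun et al., 2019). Holzmüller and Steinwart (2022) proved that gradient descent finds one when the biases start at zero, because the kinks never reach the data. Boursier and Flammarion (2024) proved failure from very small initialization, through early alignment of the neurons. As in those works, our final network is linear on points with nonlinear labels. In our setting, however, the kinks start in the right places, the initial Gram matrix is close to $\mathbf H^\infty$, and a slightly wider network succeeds.

**Borrowed Tools.** The attraction of kinks to data points was studied by Williams et al. (2019). Our use of a grid is inspired by the small $L^1$ discrepancy of lattices with respect to half-planes (Beck and Chen, 1993). Lemma 3.1 uses the Hadamard-power argument of Panigrahi et al. (2020) and Song (2026). Section 4 combines the induction of Du et al. with the classical Rademacher–Menshov dyadic decomposition.

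## 3 Analysis Below the Threshold

**Theorem 3.1 (Failure of Gradient Descent).** *There is an absolute constant $C_0$ with the following property. For every $\varepsilon\in(0,1)$ there is $c_0>0$ such that, for all large $n$ and every width $n^{C_0}\le m\le\exp(n^{c_0})$, there are $n$ pairwise non-parallel unit inputs, with labels in $\{-1,1\}$, satisfying*
$$m\ \ge\ n^{2-\varepsilon}/\lambda_0^4 .$$
*With probability $1-o(1)$ over the initialization, simultaneously for all step sizes $0<\eta\le n^{-C_0}$:*

1. *$L(\mathbf W(t))\ge1$ for all $t$;*
2. *$\mathbf W(t)$ converges to a non-global local minimum that misclassifies a training point.*

The data do not depend on the initialization or on $\eta$. Since the statement is uniform in $\eta$, part 1 also holds for every gradient flow obtained as a limit $\eta\to0$. At these widths, Lemma 3.1 of Du et al. (2019) shows that the initial Gram matrix is within $\lambda_0/4$ of $\mathbf H^\infty$ with high probability.

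### 3.1 The Data Set

Let $D=\lceil14/\varepsilon\rceil$, and let $k$ be the largest even integer with $6k^D\le n$. Set
$$N=k^D,\quad \kappa=N/k^6,\quad h=(\kappa^2/m)^{1/4},\quad \gamma=n^{-1/4},\quad \theta=n^{-C_0/20},\quad (b_1,b_2,b_3)=(2k^2,k^2,k).$$
Then $h^2\sqrt m=\kappa$ and $h,\eta\le\theta^4$.

We use two symbols whose values may change from line to line:

* $P$ denotes a factor $n^{O(1)}$ whose exponent is absolute, and in particular independent of $C_0$.
* $\Lambda$ denotes a factor $(\log m)^{O(1)}$ whose exponent depends only on $D$.

We take $C_0$ so large that $\theta^{1/2}P\to0$, and $c_0$ so small that $\Lambda\le k^{1/10}$, for the finitely many such factors that occur. Constants $c,C$ may depend on $D$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in everything else.

The vectors denoted by $e$ below are orthonormal. They are orthogonal to three mutually orthogonal copies of $\mathbb R^D$, and $z^{(j)}$ denotes $z$ placed in the $j$-th copy. We first define unnormalized inputs $\xi_i$.

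* **Three grids $A_1,A_2,A_3$.** For $z\in[k]^D$, let
$$\xi_{j,z}=e_j+hz^{(j)}+hb_jN^{-1/2}e_{j,z},\qquad y_z=(-1)^{z_1+\dots+z_D}.$$
Put $\psi_j=N^{-1/2}\sum_zy_ze_{j,z}$. Since $\sum y_z=0$ and $\sum y_zz=0$, we have $\sum_zy_z\xi_{j,z}=hb_j\psi_j$.
* **A triple $B$.** Let $\xi_\circ=e_B$ with label $-1$, and $\xi_\pm=e_B\mp h\psi_3$ with label $1$.
* **Singletons.** For $l\le n'=n-3N-3$, let $\xi_l=e'_l+\gamma e_B+\theta(4\psi_1-\psi_2)$ with label $1$.

The actual inputs are $x_i=\nu_i\xi_i$, where $\nu_i=1/\|\xi_i\|$.

We call $A_1,A_2,A_3,B$ *clusters*. A *group* is a cluster or a singleton. The *base* $\bar\xi_S$ of a group $S$ is $e_j$, $e_B$ or $\xi_l$, respectively. For $i$ in a cluster $S$, the vector $\zeta_i=\xi_i-\bar\xi_S$ is orthogonal to $e_1,e_2,e_3,e_B$. Moreover $\|\zeta_i\|\le Dkh/2$ and $\nu_i=1+O(h^2P)$.

Let $\Pi_{SS'}=\mathbb P(w\cdot\bar\xi_S\ge0,\ w\cdot\bar\xi_{S'}\ge0)$.

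**Lemma 3.1.** *The inputs are pairwise non-parallel, $m\lambda_0^4\ge n^{2-\varepsilon}$, and $\Pi\succeq \mathbf I/50$.*

*Proof.* Distinct inputs satisfy $|x_i\cdot x_j|^2\le1-h^2/4$. By Gershgorin's theorem, $\mathbf G^{\circ j}\succeq\mathbf I/2$ for $j\ge8h^{-2}\log(2n)$. So (2) gives $\lambda_0\ge ch/\sqrt{\log n}$, and $m\lambda_0^4\ge c\kappa^2/\log^2n\ge n^{2-\varepsilon}$.

Let $\hat{\mathbf G}$ be the Gram matrix of the normalized bases. Entrywise, $\Pi=\frac14+\frac1{2\pi}\arcsin\hat{\mathbf G}$, so $\Pi\succeq\hat{\mathbf G}^{\circ3}/(12\pi)$. In $\hat{\mathbf G}^{\circ3}$, the cluster block is the identity and the singleton block is at least $(1-o(1))\mathbf I$. The off-diagonal block has norm at most $\gamma^3\sqrt n=o(1)$. ∎

### 3.2 Proof of Theorem 3.1

Write $p_r=w_r\cdot e_B$ and $q_r=-w_r\cdot\psi_3$. The preactivations on the triple are then $p_r-hq_r$, $p_r$ and $p_r+hq_r$. A neuron is *split* if its three activation indicators on $B$ are not all equal. It is *marginal* for a group $S$ if $|w_r(0)\cdot\bar\xi_S|\le hn^4$. Put $\varsigma=2Dkh\log m$.

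The next lemma, proved in Appendix A, collects all that we use about the initialization. The rest of the argument is deterministic.

**Lemma 3.2.** *With probability $1-o(1)$, the following hold at time $0$.*

1. *$|w_r\cdot v|\le\|v\|\log m$ for all $r$ and all $v$ among the $\xi_i,\zeta_i,\psi_j$. The network outputs at the $\xi_i$ are at most $\log m$ in absolute value, and differ by at most $hP$ within a cluster.*
2. *The fraction of neurons active on both $\bar\xi_S$ and $\bar\xi_{S'}$ is $\Pi_{SS'}+O(h)$. At most $hPm$ neurons are marginal for some group, and at most $h^2Pm$ for two groups.*
3. *For each $r$, the number of $l$ with $w_r\cdot e'_l\ge\gamma^2$ is $(\frac12+o(\gamma))n'$, and so is the number with $w_r\cdot e'_l\le-\gamma^2$.*
4. *For each grid $A_j$,*
$$\sum_{r:\,|w_r\cdot e_j|\le\varsigma}\ \sup_{|\beta|\le2\varsigma}\Big|\sum_zy_z\,\sigma(\beta+w_r\cdot\zeta_{j,z})\Big|\le mh^2k^3\Lambda .$$
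5. *Partition $[-3\log m,3\log m]^2$ into squares $Q$ of side about $\theta^{1/2}$. For each square and each sign $a$, the number of neurons with $a_r=a$ and $(p_r/h,q_r)\in Q$ is $\frac{hm}{2\sqrt{2\pi}}\big(\int_Q\varphi(q)+O(\theta^2)\big)$, where $\varphi$ is the standard normal density.*

By part 5, we may count neurons in a region of this box bounded by $O(1)$ many $P$-Lipschitz graphs by integrating, with error $\theta^{1/2}hPm$. The same holds for sums of $P$-bounded, $P$-Lipschitz functions over such a region.

Define the time scales
$$\tau_j=2N/(hb_j)^2,\qquad \tau=\tau_2 ,$$
so that $\tau_1=\tau/4$ and $\tau_3=k^2\tau$. Let $T$ be the first iteration time at least $2\tau$. Let $T^*\le\infty$ be the first time $t\ge T$ at which some neuron is split. Our goal is to prove $T^*=\infty$.

Let $v\in\mathbb R^n$ have entries $(1/\nu_-,-2,1/\nu_+)$ on the triple and zeros elsewhere. Then $\sum v_ix_i=0$. Let $y'$ be the projection of $y$ onto $v^\perp$. When no neuron is split, $u\cdot v=0$, and replacing $y$ by $y'$ does not change the update (1). We therefore define the residuals
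$$\rho_i=\nu_i(y_i-u_i)\ \ (t<T),\qquad \rho_i=\nu_i(y'_i-u_i)\ \ (t\ge T).$$
For all $t<T^*$ we then have
$$\Delta w_r=\frac{\eta a_r}{\sqrt m}\sum_i\rho_i\,\mathbb I\{w_r\cdot\xi_i\ge0\}\,\xi_i . \tag{3}$$
We also put
$$f_i=f(\mathbf W,\mathbf a,\xi_i),\qquad F_S=\sum_{i\in S}\rho_i\xi_i,\qquad \omega^2=\sum_S\|F_S\|^2,\qquad \bar\omega=\omega+h\|\rho\| .$$

The following a priori bounds are proved in Appendix A.

**Lemma 3.3.** *For $t<T^*$ we have $\|\rho(t)\|\le\sqrt n\,\Lambda\, e^{-c(t-T)_+/\tau_3}$. Moreover*
$$\int_0^{T^*}\omega^2\le n\Lambda,\qquad \int_0^{T^*}\bar\omega\le n^2/h .$$
*Up to and including time $T^*$, each neuron stays within $hn^{7/2}$ of its initialization, and each $q_r$ has total variation at most $hn^3$. In particular, a neuron that is not marginal for a group stays active on all of it, or stays inactive on all of it.*

The next lemma is where the restriction on the width enters. It shows that the grids are fitted at the slow rates $1/\tau_j$ of their linear parts. Let $g_j=N^{-1}\sum_zy_z\rho_{j,z}$, so that $\psi_j\cdot F_{A_j}=hb_jg_j$. Put
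$$G=8g_1-g_2,\qquad \Theta(s)=1+e^{-s}-2e^{-4s}.$$

**Lemma 3.4.** *We have $g_3(t)=1+o(1)$ and $G(t)=O(1)$ for $t<T$. Also*
$$\tau^{-1}\int_0^{T^*}|G(t)-\Theta'(t/\tau)|=o(1).$$

*Proof.* Fix $j$, and let $U(t)=\int_0^t e_j\cdot F_{A_j}$. The vector $e_j$ is orthogonal to all inputs outside $A_j$. So while a neuron is active on all of $A_j$, its coordinate $w_r\cdot e_j$ changes by $a_r\Delta U/\sqrt m$ per step. While it is inactive on all of $A_j$, this coordinate is constant.

By Lemma 3.3, each $w_r\cdot\zeta_i$ changes by at most $h^2P$. The marginal neurons change each output by at most $hPm\cdot hP/\sqrt m\le P$. Hence $f_i(t)-f_i(0)=(\frac12+o(1))U(t)+O(P)$ for $i\in A_j$, which gives $|U|\le P$.

It follows that the neurons with $|w_r(0)\cdot e_j|>\varsigma$ keep their activations on $A_j$, and that the others keep $|w_r\cdot e_j|\le2\varsigma$. By Lemma 3.2(4), the latter contribute $O(\kappa k^3\Lambda/N)=O(\Lambda/k^3)$ to $g_j$. Also $g_j(0)=1+O(hP)$. Summing over the active neurons of the former kind gives
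$$g_j(t)=1-\frac{hb_j}{N\sqrt m}\sum_r a_r\,\psi_j\cdot(w_r(t)-w_r(0))+O(\Lambda/k^3). \tag{4}$$

Let $j\in\{1,2\}$. Only $A_j$ and the singletons exert a force along $\psi_j$. The force of the singletons has absolute integral at most $\theta P/h$. So (4) becomes
$$g_j(t)=1-\tau_j^{-1}\int_0^tg_j+O(\Lambda/k^3).$$
This stable recursion gives $g_j(t)=e^{-t/\tau_j}+O(\Lambda/k^3)$. By Lemma 3.3 the error is also at most $\Lambda e^{-c(t-T)_+/\tau_3}$. Its integral is therefore at most $\tau_3\Lambda/k^3=o(\tau)$. This proves the claims about $G$.

Let $j=3$. Only $A_3$ and $B$ exert a force along $\psi_3$. The neurons marginal for $B$ contribute $O(hP)$ to (4). For $t<T$ the others contribute at most $\frac{2hk}N\int_0^T\omega\le\frac{2hk}N\sqrt{Tn\Lambda}\le\Lambda/k$. ∎

We describe the residual on the triple by
$$\mu=\rho_-+\rho_\circ+\rho_+,\qquad V_1=\mu/3-\rho_-,\qquad V_2=\rho_+-\mu/3 .$$
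Let $\alpha=(\mu,(\rho_l)_{l\le n'})$, and put $\gamma_+=\gamma/\pi$ and $\gamma_-=1/2$.

The next lemma, proved in Appendix A, describes the role of the singletons. They make an unsplit neuron move away from the triple when $a_rG>0$, on whichever side of it the neuron lies.

**Lemma 3.5.** *We have $\int_0^{T^*}\|\alpha\|\le\theta P/h$, and $\|\alpha(t)\|\le hP(\theta+\|V(t)\|)$ for $n\le t<T$.*

*There are also a constant $\Gamma\in[\theta h/P,\theta hP]$ and a function $\mathrm{err}\ge0$ with $\int_0^{T^*}\mathrm{err}\le\theta^2P/h$, such that every unsplit neuron that is marginal for $B$ satisfies, for $t<T^*$,*
$$\pm\Delta p_r=\frac\eta{\sqrt m}\Big(\gamma_\pm\Gamma\,\big(a_rG+o(|G|)\big)+O(\mathrm{err})\Big).$$
*The upper sign applies if the neuron is active on $B$, and the lower sign if it is inactive.*

For a split neuron, inspection of the four possible activation patterns gives
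$$\Delta p_r=\frac{\eta a_r\operatorname{sign}(q_r)}{\sqrt m}\big(V_j+O(P\|\alpha\|)\big). \tag{5}$$
Here $j=1$ if its activation changes between $\xi_-$ and $\xi_\circ$, and $j=2$ if it changes between $\xi_\circ$ and $\xi_+$. We say that the neuron is in *half $j$*.

To empty the triple, we need both $V_1$ and $V_2$ to be positive. This is the central step, because a priori one half could empty first and leave the neurons in the other half at rest.

**Lemma 3.6.** *There is a time $t_2=o(\tau)$, with $t_2\ge n$, such that $V_1(t),V_2(t)\ge1$ for $t_2\le t<T$.*

*Proof.* Let $\mathcal W$ consist of the neurons that are split at time $0$ and have $|q_r(0)|\ge\theta$. Call any other neuron *exceptional* if it is ever split or ever changes its pattern on $B$.

By Lemma 3.5, the unsplit steps of a neuron move $p_r$ by at most $\theta hP$ in total. So an exceptional neuron starts within $\theta P$ of the lines $|p/h|=|q|$. There are at most $\theta^{1/2}hPm$ of them.

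For $r\in\mathcal W$ the sign of $q_r$ never changes. Put $H_r=|q_r|$ and $s_r=-\operatorname{sign}(q_r)p_r/h$. Up to endpoints, halves 1 and 2 correspond to $s_r\in[-H_r,0]$ and $s_r\in[0,H_r]$. By (5), a neuron in half $j$ satisfies
$$\Delta s_r=-\frac{\eta h}\kappa\, a_r\big(V_j+O(P\|\alpha\|)\big). \tag{6}$$
An unsplit neuron satisfies (6) without the term $V_j$. In all cases $|\Delta q_r|\le\eta hP/\sqrt m$.

Call the direction $-a_r$ *downstream*. Let $\ell_{jr}$ be the length of the part of half $j$ that lies downstream of $s_r$. Dropping the index $r$, a check of cases gives
$$a[\sigma(p)-\sigma(p-hq)]=h[\sigma(aq)-\ell_1],\qquad a[\sigma(p+hq)-\sigma(p)]=h[\sigma(aq)-\ell_2],$$
$$\ell_1-\ell_2=a\,(H-|s|)_+ .$$
Define
$$R_j=\frac h{\sqrt m}\sum_{r\in\mathcal W}\ell_{jr},\qquad d_1=\rho_\circ-\rho_-,\qquad d_2=\rho_+-\rho_\circ,\qquad I=\frac{h^2k}4 .$$
Then $V=\mathbf Md$, where $\mathbf M=\frac13\begin{pmatrix}2&1\\1&2\end{pmatrix}$.

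A neuron active on all of $B$ feels the force $h(V_1+V_2)$ in the coordinate $q$. If it is also active on all of $A_3$, it feels the additional force $-hkg_3$. These two sets of neurons make up fractions $\frac12+O(hP)$ and $\frac14+O(hP)$ of the network. Using Lemma 3.4, we obtain for $n\le t<T$
$$\Delta d_j=\eta\Big((1+o(1))I-\tfrac{h^2}2(V_1+V_2)\Big)+\Delta R_j+\Delta Y_j, \tag{7}$$
$$3(V_2-V_1)=4-R_1+R_2+o(1). \tag{8}$$
Here $Y_j$ is the contribution of the exceptional neurons, so
$$|Y_j|\le\theta^{1/2}P,\qquad |\Delta Y_j|\le\eta\,\theta^{1/2}hP(\|V\|+h).$$
The $q$-motion of the marginal neurons and the factors $\nu_\pm$ contribute $O(\eta h^3P)=o(\eta I)$ to (7). Before time $n$, the vector $V$ and the positions $s_r$ change by at most $hP$.

*Step 1: the initial transient.* By Lemma 3.2(5), each half initially contains $(1+o(1))hm/\pi$ neurons of $\mathcal W$. As long as no $s_r$ has moved by $\kappa^{-1/2}$, only $o(hm)$ of them can have crossed a boundary. During this period, (6) and (7) give
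$$\Delta V=\eta\mathbf M\big(I\mathbf 1-\tfrac h\pi V\big)+o(\eta I+\eta h\|V\|).$$
The eigenvalues of $\mathbf M$ are $1$ and $1/3$. Hence $\|V(t)\|\le\Lambda e^{-cht}+Chk$.

Up to the time $t_0\approx h^{-1}\log^2m$, each $s_r$ therefore moves by at most $\Lambda/\kappa$, so the period does last until $t_0$. At that time $V_j=(1+o(1))\pi I/h$.

Call $r\in\mathcal W$ *irregular* if $s_r(0)$ is within twice this displacement bound of $0$ or $\pm H_r(0)$. There are at most $\Lambda hm/\kappa$ irregular neurons. All other neurons of $\mathcal W$ are *regular*, and they stay in their initial halves until $t_0$.

*Step 2: both halves flow downstream.* Call a neuron *spent* once it has been at or beyond its downstream edge at some time $\ge t_0$. Let $\phi_j(t)m$ be the number of unspent neurons of $\mathcal W$ in half $j$. Put $\phi_*=hk^{1/2}/\kappa$, and let $t_1$ be the first time after $t_0$ with $\min(\phi_1,\phi_2)\le\phi_*$. We prove by induction on time that
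$$\tfrac23\le\phi_jV_j/I\le\tfrac43\qquad(t_0\le t\le t_1,\ t<T). \tag{9}$$

While (9) holds, we have $h/P\le V_j\le hP$ and $\|\alpha\|\le\theta hP$. Every split neuron then moves downstream, much faster than its edges move. So each neuron crosses at most three boundaries before it is spent. Afterwards it is never more than one step inside. The crossing steps and the spent neurons thus have a bounded cumulative effect:
$$\Delta R_j=-\eta(1+o(1))\phi_jV_j+\Delta E_j,\qquad |E_j|\le h^2P. \tag{10}$$

We next show that $\phi_j$ varies slowly. Let $X_j(t)=\frac h\kappa\int_0^tV_j$. After $t_0$ both $X_j$ increase, and each is a $P$-Lipschitz function of the other. By (6) and Lemma 3.5, a regular neuron in half $j$ moves downstream by the increment of $X_j$, with total error $\theta P$.

Consider a time window of length about $(\log m)/\phi_*$. Within it, each $X_j$ changes by at most $hP$.

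* A regular neuron that leaves its initial half in this window started at a distance from that boundary which is determined up to $\theta P$.
* A regular neuron that leaves its second half in this window has $H_r(0)$ determined, up to $\theta P$, by a $P$-Lipschitz function of $s_r(0)$.

By Lemma 3.2(5) there are at most $\theta^{1/2}hPm$ such neurons. Together with the irregular neurons, they number $o(\phi_*m)$. Hence $\phi_j$ changes by a factor $1+o(1)$ within a window.

Let $\bar\phi_j$ be its value at the start of the window, and put $O_j=\bar\phi_j(V-\mathbf ME)_j/I-1$. By (7) and (10),
$$\Delta O_j=-\tfrac13\eta\bar\phi_j\,\big(2O_j+O_{3-j}+o(1)\big).$$
So the excess of $\max_j|O_j|$ over a level $o(1)$ contracts by the factor $1-\eta\phi_*/3$ at each step. If $\max|O_j|\le1/4$ at the start of a window, this remains true throughout, and $\max|O_j|=o(1)$ at its end. Updating $\bar\phi_j$ changes $O_j$ by $o(1)$. Step 1 starts the induction, and (9) follows.

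By (9) and (10), $R_j$ decreases at rate at least $I/2$, up to the term $E_j$. Since $R_j(t_0)\le\kappa\Lambda$, we get $t_1\le t_0+\kappa\Lambda/I=o(\tau)$.

*Step 3: the halves empty together.* We claim that
$$R_1(t_1)+R_2(t_1)\le\Lambda k^{1/2}. \tag{11}$$
By (8) and (9), $|R_1-R_2|\le5$ at time $t_1$. Suppose that $\phi_2(t_1)\le\phi_*$. The other case is symmetric under $(s,a)\mapsto(-s,-a)$.

The unspent neurons in half 2 and the irregular neurons affect every sum below by at most $\Lambda k^{1/2}$. Let $X=X_1(t_1)_+$, and note that $X_1\ge-\Lambda/\kappa$ at all earlier times. For the remaining neurons, put $\delta=|s(0)|$. Up to errors $\Lambda/\kappa$ in position, the value of $(H-|s|)_+$ at time $t_1$ is as follows.

| sign $a$ | initial half | $(H-\lvert s\rvert)_+$ at time $t_1$ |
|---|---|---|
| $+1$ | 1 | $(H-\delta-X)_+$ |
| $+1$ | 2 | at least $(H-X)_+$ |
| $-1$ | 1 | $(H-\delta+X)\,\mathbb I\{\delta>X\}$ |
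| $-1$ | 2 | $0$ |

Multiplying by $a$ and integrating over $\delta\in(0,H)$ gives at least
$$\tfrac12(H-X)_+^2+H(H-X)_+-\tfrac12(H^2-X^2)_+=(H-X)_+^2 .$$
By Lemma 3.2(5), with $H$ the absolute value of a standard Gaussian,
$$5\ \ge\ R_1-R_2\ \ge\ c\kappa\,\mathbb E(H-X)_+^2-\Lambda k^{1/2}.$$

If $X>2\log m$, no regular negative neuron remains in half 1. Otherwise we use the Gaussian tail estimate $\mathbb E(H-X)_+\le C(1+X)\,\mathbb E(H-X)_+^2$. It shows that at most $\Lambda k^{1/2}hm/\kappa$ of them remain. In both cases the negative neurons contribute at most $\Lambda k^{1/2}$ to $R_1+R_2$.

Since $R_1-R_2\le5$, the positive neurons in half 1 contribute at most $\Lambda k^{1/2}$ to $R_1$. They contribute nothing to $R_2$. This proves (11).

*Step 4: the halves do not refill.* Let $R_*=\max(10,R_1(t_1)+R_2(t_1))$, so $R_*=o(k)$. Put
$$Z=V_1+V_2-R_1-R_2-Y_1-Y_2 .$$
As long as $R_1,R_2\le2R_*+1$, equation (7) gives
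$$\Delta Z=\eta h^2\big((1+o(1))k/2-Z\big). \tag{12}$$
In particular $Z\ge-R_*-1$ throughout this period.

Suppose that the period ends at a time $t<T$, with $R_j(t)>2R_*+1$. Let $t'<t$ be the last time with $R_j\le2R_*$. Strictly between $t'$ and $t$ we have $V_1+V_2\ge R_*-2$. By (8), we also have $V_j-V_{3-j}\ge-2$ there. Hence $V_j\ge1$, and every neuron in half $j$ moves downstream.

Over this interval, $\ell_{jr}$ can therefore increase only through the variation of $H_r$, the step at $t'$, and its last entry from downstream. The total increase is at most $hP$. So $R_j(t)\le R_j(t')+hP$, a contradiction.

Thus (12) holds until $T$, and $Z\ge k/4$ from time $t_2=t_1+h^{-2}$ on. By (8), $|V_1-V_2|=o(k)$. Hence $V_1,V_2\ge1$. ∎

We now finish the proof. Only neurons that are marginal for $B$ can be split. Fix one of them and drop its index.

*The neuron is rarely split during $[t_2,T)$.* Let $\delta=\eta/(2\sqrt m)$, and let $\hat p$ be the projection of $p$ onto $[-h|q|,h|q|]$. Consider
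$$\Phi=|ahq-\hat p|+\big(\delta-|p-\hat p|\big)_+ .$$
This function is $O(1)$-Lipschitz in $(p,hq)$, and $0\le\Phi\le h\Lambda$.

By (5) and Lemma 3.6, a split step moves $p$ by at least $\delta$ in the direction of the edge $ahq$. With $q$ fixed, this lowers $\Phi$ by at least $\delta$. An unsplit step of $p$, and any step of $hq$, has size at most $\delta hP$. So the total time spent split during $[t_2,T)$ is at most $P/h+hPT=o(\tau)$.

*A gap opens and never closes.* Define
$$\mathrm{gap}=\frac{\sqrt m}{\Gamma\tau}\,\max\Big\{0,\ \frac{p-h|q|}{\gamma_+},\ \frac{-p-h|q|}{\gamma_-}\Big\}.$$
A split neuron has gap $0$, so its gap cannot decrease. For an unsplit step, convexity in $p$ and Lemma 3.5 give
$$\Delta\,\mathrm{gap}\ \ge\ \frac\eta\tau\big(aG-o(|G|)\big)-\frac{P}{\Gamma\tau}\big(\eta\,\mathrm{err}+h\sqrt m\,|\Delta q|\big).$$
Since $\Gamma\tau\ge\theta/(hP)$, the last term sums over all time to at most $P(\theta+h/\theta)=o(1)$. There are no split steps in $[T,T^*)$. So Lemma 3.4 gives, for $t_2\le t'\le t\le T^*$,
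$$\mathrm{gap}(t)\ \ge\ a\big(\Theta(t/\tau)-\Theta(t'/\tau)\big)-o(1).$$

The function $\Theta$ increases from $\Theta(0)=0$ to $\Theta(\log2)=11/8$. It then decreases to $1$, and $\Theta(2)<1.14$. Take $t'=t_2$ if $a=1$, and $t'\approx\tau\log2$ if $a=-1$. In both cases,
$$\mathrm{gap}(t)\ge0.2\qquad(T\le t\le T^*).$$
So no neuron can be split at a finite time $T^*$, and hence $T^*=\infty$.

*Conclusion.* By Lemma 3.3, $\rho$ decays exponentially. Therefore $\mathbf W(t)$ converges and $u(t)\to y'$. The gaps persist in the limit, so $u\cdot v=0$ in a neighborhood of the limit. Wherever $u\cdot v=0$, we have
$$L\ \ge\ \frac{(y\cdot v)^2}{2\|v\|^2}=\frac43+o(1),$$
with equality at the limit. Thus the limit is a local minimum, and $L\ge1$ for $t\ge T$. For $t<T$, the estimate $g_3=1+o(1)$ gives $L\ge N/3$. At the middle point of the triple, the limiting prediction is $\frac13+o(1)$ while the label is $-1$.

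Finally, the global minimum is zero. Since $\lambda_0>0$, the functions $w\mapsto\sigma(w\cdot x_i)$ are linearly independent. So $n$ suitably scaled neurons with suitable signs interpolate the labels, and the network has more than $n$ neurons of each sign. ∎

## 4 Analysis Above the Threshold

In this section $c,C$ denote absolute constants, and $n\ge2$.

**Theorem 4.1 (Convergence of Gradient Descent).** *Consider any $n$ unit inputs with labels $|y_i|\le1$, and let $0<\lambda\le\min(\lambda_0,n^{-7})$. If $m\ge Cn^2\log^4n/\lambda^4$ and $\eta\le1/(2n)$, then with probability at least $0.99$,*
$$\|y-u(t)\|^2\le e^{-\lambda t/2}\,\|y-u(0)\|^2\qquad\text{for all }t .$$

To combine the two theorems, call a width *good for $(n,\lambda)$* if gradient descent with $\eta=\lambda/n^2$ drives the loss to zero, with probability at least $1/2$, on every data set with $n$ unit inputs, $|y_i|\le1$ and $\lambda_0\ge\lambda$. Let $m^*(n,\lambda)$ be the least width from which on all widths are good.

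**Corollary 4.1.** *For every $\varepsilon>0$ there is $c_1>0$ such that, for all large $n$ and all $\exp(-n^{c_1})\le\lambda\le n^{-C_0}$,*
$$\frac{n^{2-\varepsilon}}{\lambda^4}\ \le\ m^*(n,\lambda)\ \le\ \frac{Cn^2\log^4n}{\lambda^4}.$$

The lower bound is Theorem 3.1 with $m=\lfloor n^{2-\varepsilon}/\lambda^4\rfloor$, whose data set has $\lambda_0\ge\lambda$. The upper bound is Theorem 4.1.

### 4.1 Proof of Theorem 4.1

Let $\mathbf J(\mathbf W)$ be the Jacobian of $u$, with the convention in (1), and let $\mathbf J_0=\mathbf J(\mathbf W(0))$. Earlier proofs allow each neuron to move by at most about $\lambda/n$. The next lemma, proved in Appendix B, allows nearly $\lambda$ by bounding the perturbation relative to $\mathbf J_0$.

**Lemma 4.1.** *Let $R=c\lambda/\log^2n$. With probability at least $0.995$, we have $\mathbf J_0\mathbf J_0^\top\succeq0.9\,\mathbf H^\infty$, and*
$$\|(\mathbf J(\mathbf W)-\mathbf J_0)^\top v\|\le0.1\,\|\mathbf J_0^\top v\|$$
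*for all $v\in\mathbb R^n$ and all $\mathbf W$ with $\max_r\|w_r-w_r(0)\|\le R$.*

Write $e=y-u$. By Markov's inequality, $\|e(0)\|^2\le Cn$ with probability at least $0.995$. Suppose that $\|e\|^2$ has contracted by the factor $1-\eta\lambda/2$ at every step up to time $t$. Summing (1) gives
$$\max_r\|w_r(t')-w_r(0)\|\le\frac{4\sqrt n\,\|e(0)\|}{\lambda\sqrt m}\le R\qquad(t'\le t+\eta).$$

Let $\mathbf J=\mathbf J(\mathbf W(t))$, and let $\bar{\mathbf J}$ be the average of the Jacobian over the next step. Then $\Delta u=\eta\bar{\mathbf J}\mathbf J^\top e$ and $\|\bar{\mathbf J}\|^2\le n$. Both matrices obey the bound in Lemma 4.1, so
$$\Delta\|e\|^2\le-\eta\,(2\cdot0.79-1.21\,\eta n)\,\|\mathbf J_0^\top e\|^2\le-\tfrac12\eta\lambda\|e\|^2 .$$
This completes the induction. ∎

## 5 Conclusion and Discussion

For polynomially small $\lambda_0$, gradient descent on a two-layer ReLU network needs width $n^{2\pm o(1)}/\lambda_0^4$ in the worst case. Above this width, the Jacobian is stable and the loss decays linearly. Below it, the motion of the neurons can permanently destroy features that were present at initialization. A worst-case guarantee at substantially smaller width therefore needs a different algorithm or further assumptions on the data.

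Three questions remain open.

First, our examples have $\lambda_0\le n^{-\Omega(1)}$, with a large exponent. They do not decide whether nearly linear width suffices when $\lambda_0$ is close to constant. Nor do they exclude a bound $n/\lambda_0^b$ with $b>4$.

Second, we keep the output layer fixed and use a polynomially small step size. Joint training, large steps or added noise might change the threshold.

Third, the data are adversarial. It would be useful to know whether near-duplicate inputs with conflicting labels can remove kinks in the same way in natural data.

## A Technical Proofs for Section 3

### Proof of Lemma 3.2

Part 1 follows from sub-Gaussian tail bounds and a union bound. The bounds on marginal neurons in part 2 follow from Markov's inequality, since distinct bases are nearly orthogonal.

The remaining counts follow from Hoeffding's inequality and union bounds. In part 3 we use the deviation $\gamma/\log n$ and the fact that $\log m\le n^{1/10}$. In part 5 each square fails with probability at most $2\exp(-c\theta^4h^2m)\le2e^{-c/h}$.

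For part 4, let $a\sim N(0,\mathbf I_D)$, and put
$$\mathcal G(a)=\sup_\beta\Big|\sum_zy_z\,\sigma(\beta+a\cdot z)\Big| .$$
The linear part of $\sigma$ cancels in this sum. Using $|s|=\frac2\pi\int_0^\infty(1-\cos xs)x^{-2}\,dx$, we get
$$\mathbb E\,\mathcal G\le\frac1\pi\int_0^\infty x^{-2}\big(\mathbb E|\mathcal F(xa_1)|\big)^D\,dx,\qquad \mathcal F(s)=\sum_{z=1}^k(-1)^ze^{\mathrm izs}.$$

Pairing consecutive terms gives $\mathbb E|\mathcal F(xa_1)|\le kx$. We also have $|\mathcal F(s)|\le\min(k,1/|\cos(s/2)|)$. Consider the intervals of length $\pi$ centered at the odd multiples of $\pi$. Outside them, $|\mathcal F|\le\sqrt2$. On each of them, $\int|\mathcal F|\le C\log k$. By monotonicity, the suprema of any centered Gaussian density over these intervals sum to $O(1)$.

Hence $\mathbb E|\mathcal F(xa_1)|\le C\log k$ for all $x$. It follows that $\mathbb E\,\mathcal G\le k\Lambda$.

Now write $w\cdot\zeta_{j,z}=h(a\cdot z+b_jN^{-1/2}a'_z)$, with independent standard Gaussians $a'_z$. Fix $a$ and $\beta$, and consider
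$$\sum_zy_z\,\sigma(\beta+a\cdot z+b_jN^{-1/2}a'_z).$$
All the $a'_z$ have the same law. So the mean of this sum is an average of translates of the unperturbed sum, and is at most $\mathcal G(a)$ in absolute value. The sum is $b_j$-Lipschitz in $a'$ and $N$-Lipschitz in $\beta$.

Gaussian concentration on a $1/N$-net bounds its expected supremum over $|\beta|\le2\varsigma/h$ by $\mathcal G(a)+b_j\Lambda$. The event $|w\cdot e_j|\le\varsigma$ is independent of $(a,a')$ and has probability at most $hk\Lambda$. So the sum in part 4 has expectation at most $m\cdot hk\Lambda\cdot hk^2\Lambda$. Markov's inequality, with an extra factor $\log m$, finishes the proof. ∎

### Proof of Lemma 3.3

We use induction on time. Suppose that, up to time $t<T^*$, we have $\|\rho\|\le n$ and every neuron is within $hn^{7/2}$ of its initialization. A step has length at most $h$. So throughout the next step, each neuron keeps its activations on the groups for which it is not marginal.

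Neurons that are marginal for no group move by at most $\eta P\omega/\sqrt m$. The other $hPm$ neurons move by at most $\eta P\|\rho\|/\sqrt m$. Hence $\|\Delta\rho\|\le\eta P\bar\omega$, with the labels held fixed during the step.

Put $\mathcal L=\frac12\sum\rho_i^2/\nu_i^2$ and $g(w)=\sum_i\rho_i(t)\,\sigma(w\cdot\xi_i)$. Then
$$\Delta\mathcal L\le-\sum_r\mathrm{work}_r+\eta^2P\bar\omega^2,\qquad \mathrm{work}_r=\frac{a_r}{\sqrt m}\big[g(w_r+\Delta w_r)-g(w_r)\big].$$
By Lemmas 3.1 and 3.2(2), the neurons that are marginal for no group have total work
$$\eta\sum_{S,S'}\big(\Pi_{SS'}+O(hP)\big)\,F_S\cdot F_{S'}\ \ge\ \eta\omega^2/60 .$$

**Marginal neurons.** The *fast directions* of a neuron are the bases of the clusters for which it is marginal. On their orthogonal complement, the gradient of $g$ near this neuron has norm at most
$$\sum_S\|F_S\|+\sum_i|\rho_i|\,\|\zeta_i\|\le n\bar\omega ,$$
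where $i$ runs over the clusters. So the *slow component* of the neuron, its projection on this complement, moves by at most $\eta n\bar\omega/\sqrt m$. It does work at least $-\eta P\bar\omega^2/m$. We perform the fast moves first and the slow move afterwards.

Fix a fast direction $\bar\xi_S$, and put $\beta=w_r\cdot\bar\xi_S$. Define the step function
$$Q(b)=\sum_{i\in S}\rho_i\,\mathbb I\{b+w_r\cdot\zeta_i\ge0\}+\sum_{S'}\bar\xi_S\cdot F_{S'},$$
where $S'$ runs over the groups on which the neuron is active and not marginal. Then
$$\Delta\beta=\frac{\eta a_r}{\sqrt m}Q(\beta),\qquad\text{and this move does work }\ \frac{a_r}{\sqrt m}\int_\beta^{\beta+\Delta\beta}Q(b)\,db .$$
The only exception occurs when $S=B$ and the neuron is also marginal for a singleton. In that case $Q$ is off by at most $P\omega$ in both formulas. There are at most $h^2Pm$ such neurons, so the resulting errors total at most $\eta h^2P\omega\|\rho\|\le\eta hP\bar\omega^2$.

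Let $\mathcal Z$ be the neighborhood of radius $2\eta\sqrt n\|\rho\|/\sqrt m$ of the breakpoints $-w_r\cdot\zeta_i$, $i\in S$. This radius is at least $2|\Delta\beta|$. Let $l$ be the length of the part of the step that lies outside $\mathcal Z$.

If $l>0$, then the step meets no breakpoint, so $Q$ is constant along it. Apart from the exception above, the work outside $\mathcal Z$ is therefore $|Q|\,l/\sqrt m\ge l^2/\eta$.

The work inside $\mathcal Z$ is the increment, with $Q$ and $\mathcal Z$ frozen, of
$$\Psi_{rS}=\frac{a_r}{\sqrt m}\int_{\mathcal Z\cap(-\infty,\beta]}Q(b)\,db,\qquad\text{where}\quad |\Psi_{rS}|\le\eta P\|\rho\|^2/m .$$
The breakpoints depend only on the slow component, so they move by at most $\eta hP\bar\omega/\sqrt m$. Updating $Q$ and $\mathcal Z$ therefore changes $\Psi_{rS}$ by at most $\eta P(\eta+h)\|\rho\|\bar\omega/m$.

**The corrected energy.** Put $\mathcal E=\mathcal L+\sum_{r,S}\Psi_{rS}$, so that $\mathcal E=(1+o(1))\mathcal L$. Let $l_r$ be the length $l$ for $S=B$ if neuron $r$ is marginal for $B$ and for no singleton, and let $l_r=0$ otherwise. Summing the estimates above gives
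$$\begin{aligned}\Delta\mathcal E&\le-\frac{\eta\omega^2}{60}-\sum_r\frac{l_r^2}\eta+\eta P(\eta+h)\bar\omega^2\\&\le-\frac{\eta\omega^2}{100}-\sum_r\frac{l_r^2}\eta+\eta\theta h^2\|\rho\|^2 .\end{aligned}\tag{13}$$

We have $h^2T\le n$ and $\mathcal E(0)\le n\Lambda$. So Gronwall's inequality gives $\mathcal E\le n\Lambda$ up to time $T$, and also
$$\int_0^T\omega^2+\sum_{t<T}\sum_r\frac{l_r^2}\eta\le n\Lambda . \tag{14}$$

At time $T$ we restart with the labels $y'$, which changes $\|\rho\|$ by $O(1)$. For $T\le t<T^*$, the vector $y'-u$ is orthogonal to $v$, so $\|F_B\|\ge ch\|\rho_B\|$. The coordinates $e_{j,z}$ give $\|F_{A_j}\|\ge hb_jN^{-1/2}\|\rho_{A_j}\|$. Therefore $\omega^2\ge c\|\rho\|^2/\tau_3$, and (13) becomes
$$\Delta\mathcal E\le-\eta\omega^2/200\le-c\eta\,\mathcal E/\tau_3 .$$
This proves the bounds on $\|\rho\|$ and on $\int\omega^2$. Cauchy–Schwarz on $[0,T)$, and on successive intervals of length $\tau_3$, gives $\int\bar\omega\le n^2/h$.

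Each slow component therefore has total variation at most $n^3/(h\sqrt m)\le hn^3$. This includes the coordinate $q_r$. A fast coordinate $\beta$ obeys the same speed bound whenever $|\beta|>\varsigma$, so its displacement is at most $hn^3+2\varsigma+2h$. Every neuron thus stays within $10hn^3<hn^{7/2}$ of its initialization. This closes the induction. ∎

### Proof of Lemma 3.5

Let $\mathbf K$ be the matrix with entries $\Pi_{SS'}\,\bar\xi_S\cdot\bar\xi_{S'}$, indexed by $B$ and the singletons. By Lemma 3.1 and the Schur product theorem, $\mathbf I/50\preceq\mathbf K\preceq P\,\mathbf I$. Let $\mathbf N$ be diagonal, with entries $\sum_{i\in S}\nu_i^2\in[\frac12,3]$. Let $\mathbf 1$ be the indicator vector of the singletons.

The change of labels at time $T$ does not affect $\alpha$. For each singleton $l$,
$$\sum_j\Pi_{l,A_j}\,\xi_l\cdot F_{A_j}=\tfrac14\theta hk^2G .$$
So (3) gives
$$\Delta\alpha=-\eta\,\mathbf N\big(\mathbf K\alpha+\tfrac14\theta hk^2G\,\mathbf 1\big)+\mathcal R . \tag{15}$$
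The remainder $\mathcal R$ collects the marginal neurons, the sampling error in $\Pi$, and the $q$-motion on the triple. The matrix $\mathbf I-\eta\mathbf N\mathbf K$ contracts the norm $\|\mathbf N^{-1/2}\cdot\|$ by the factor $1-\eta/100$.

**The pointwise bound.** A grid input has inner product $O(h)$ with each input outside the grids. Hence
$$\|\mathcal R\|\le\eta hP\,(\|\alpha\|+\|V\|+h).$$
The term in $\|\alpha\|$ is absorbed by the contraction. Before $T$ we also have $\|\Delta V\|\le\eta hP$, so $\|V(t')\|\le\|V(t)\|+hP(t-t')$. Summing (15) gives
$$\|\alpha(t)\|\le P\big(e^{-t/200}+\theta h+h\|V(t)\|\big).$$
For $t\ge n$ the first term is negligible.

**The integrated bound.** The remainder $\mathcal R$ is $O(\eta hP\bar\omega)$, apart from the $p$-moves of the neurons that are marginal for $B$ and for no singleton. Such a move changes an output $f_i$ outside the grids by
$$\frac{a_r}{\sqrt m}\int_{p_r}^{p_r+\Delta p_r}Q_{ir}(b)\,db .$$
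Here $Q_{ir}(b)=\mathbb I\{b+w_r\cdot\zeta_i\ge0\}$ for $i\in B$, and $Q_{ir}$ is constant, equal to $0$ or $\gamma$, for a singleton.

Split this integral according to the set $\mathcal Z$ of the previous proof. The part outside $\mathcal Z$ is at most $l_r/\sqrt m$. The part inside is the increment of a quantity bounded by $\eta P/m$, up to an updating error $\eta P(\eta+h)\bar\omega/m$. So for $t<T$,
$$\mathcal R=O(\eta hP\bar\omega)+O(\eta PJ)+\Delta E,\qquad \|E\|\le\eta hP,\qquad J=\sum_r\frac{l_r}{\eta\sqrt m}.$$
At most $hPm$ of the $l_r$ are nonzero. By Cauchy–Schwarz and (14), $\int_0^TJ^2\le hP$, and hence $\int_0^TJ\le Ph^{-1/2}$.

For $T\le t<T^*$ no neuron is split, so directly $\mathcal R=O(\eta hP\bar\omega)$. We set $E=0$ there, at the cost of a single error of size $\eta hP$.

Let $\alpha^*=-\frac14\theta hk^2G\,\mathbf K^{-1}\mathbf 1$. Since $|\Delta G|\le\eta P\bar\omega$, we have $\|\Delta\alpha^*\|\le\eta hP\bar\omega$. Applying the contraction to $\alpha-\alpha^*-E$ gives
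$$\begin{aligned}\int_0^{T^*}\|\alpha-\alpha^*\|&\le P\Big(1+h\int\bar\omega+\int_0^TJ+\int_0^T\|E\|\Big)\\&\le P\big(h^{-1/2}+\eta/h\big)\le\theta^2P/h .\end{aligned}$$
By Lemma 3.4, $\int|G|=O(\tau)$. It follows that $\int\|\alpha\|\le\theta P/h$.

**The drift.** Put
$$\Gamma=\tfrac14\gamma\theta hk^2\,\mathbf 1^\top\mathbf K^{-1}\mathbf 1,\qquad \mathrm{err}=P\|\alpha-\alpha^*\| .$$
By symmetry, the singleton entries $\rho_l^*$ of $\alpha^*$ are all equal, and $\gamma\sum_l\rho_l^*=-\Gamma G$. The row of $\mathbf K\alpha^*$ indexed by $B$ vanishes. This gives
$$\mu^*=2\Pi_{Bl}\,\Gamma G=\Big(\frac12+(1+o(1))\frac\gamma\pi\Big)\Gamma G .$$

Let the neuron be marginal for $B$. Then $w_r(t)\cdot\xi_l=w_r(0)\cdot e'_l+O(\theta P)$. By Lemma 3.2(3), it is always active on a fraction $\frac12+o(\gamma)$ of the singletons.

Up to $O(\mathrm{err})$, the singletons therefore exert the force $-(\frac12+o(\gamma))\Gamma G$ on $p_r$. If the neuron is inactive on $B$, this is the whole force. If it is active on all of $B$, we add $\mu^*$ and obtain $(1+o(1))\gamma\Gamma G/\pi$. ∎

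## B Technical Proofs for Section 4

### Proof of Lemma 4.1

Let $\Phi_v(w)=\sum_iv_i\,x_i\,\mathbb I\{w\cdot x_i\ge0\}$. We construct positive semidefinite matrices $\mathbf A(w)$, with entries $O(n)$, such that for almost every $w$ and all $v$,
$$\sup_{\|\delta\|\le R}\|\Phi_v(w+\delta)-\Phi_v(w)\|^2\le v^\top\mathbf A(w)\,v,\qquad \mathbb E\,\mathbf A\preceq\mathbf H^\infty/400 . \tag{16}$$

This suffices. We have $m\ge Cn^4/\lambda^2$, so Chebyshev's inequality in the Frobenius norm gives, with probability at least $0.995$,
$$\frac1m\sum_r\mathbf A(w_r(0))\preceq\mathbf H^\infty/200,\qquad \mathbf J_0\mathbf J_0^\top\succeq0.9\,\mathbf H^\infty .$$

**Clustering.** Testing $\mathbf H^\infty$ on a difference of two coordinate vectors shows that any two inputs make an angle of at least $\lambda$. Consequently, for each $i$, at most one other input spans a line within angle $\lambda/2$ of the line through $x_i$.

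Join two inputs if their lines make an angle of at most $n^3\lambda$, and let $S$ range over the connected components. Choose signs $\tilde x_i=\pm x_i$ so that all $\tilde x_i$ with $i\in S$ lie within $n^4\lambda$ of a unit vector $x_S$.

Put $t_i=w\cdot\tilde x_i$ and $b_i=\mathbb I\{|t_i|\le2R\}$. Choose $J$ with $n^2\le2^J<2n^2$, and let $\ell_0=R2^{-J}$. Let $\mathcal I$ be the family of dyadic subintervals of $[-R,0)$ and $[0,R)$ of length at least $\ell_0$.

**The matrix $\mathbf A(w)$.** The contribution of $S$ to $\Phi_v(w+\delta)-\Phi_v(w)$ has the form $\sum_{i\in S}v_i\,\epsilon_i\,\tilde x_i$, with $|\epsilon_i|\le b_i$. Round $-\delta\cdot x_S$ to a multiple $s\in[-R,R]$ of $\ell_0$. Since $Rn^4\lambda\le\ell_0$, we have
$$\epsilon_i=\mathbb I\{t_i\ge s\}-\mathbb I\{t_i\ge0\}\qquad\text{unless }|t_i-s|\le2\ell_0 .$$

The interval between $0$ and $s$ is a disjoint union of at most $J+1$ members of $\mathcal I$. Write $i\sim j$ if $i$ and $j$ lie in the same component. By Cauchy–Schwarz, the first part of (16) holds with
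$$\begin{aligned}v^\top\mathbf Av={}&3(J+1)\sum_{I\in\mathcal I}\sum_S\Big(\sum_{i\in S}v_i\,\mathbb I\{t_i\in I\}\Big)^2\\&+\sum_iv_i^2\,b_i\Big(3n^9\lambda^2+3\sum_{j\sim i}\mathbb I\{|t_i-t_j|\le4\ell_0\}+\sum_{j\not\sim i}b_j\Big).\end{aligned}$$

We have $\mathbb E\,b_i\le2R$. Given $t_i$, the standard deviation of $t_j$ is the sine of the angle between the two lines. So the second line has expectation at most
$$CR\Big(1+\frac{n\ell_0}\lambda+\frac{nR}{n^3\lambda}\Big)\|v\|^2\le CR\|v\|^2 .$$

**The dyadic terms.** Fix $I\in\mathcal I$ of length $\ell$. Let $\hat a_j$ be the coefficients of its indicator function in the orthonormal Hermite basis. The $j$-th orthonormal Hermite polynomial is $O((j+1)^{-1/4})$, uniformly on $[-1,1]$ (Szegő, 1975, Section 8.22). Hence
$$\hat a_j^2\le C\ell^2(j+1)^{-1/2},\qquad \sum_j\hat a_j^2\le\ell .$$
Moreover,
$$\mathbb E\sum_S\Big(\sum_{i\in S}v_i\,\mathbb I\{t_i\in I\}\Big)^2=\sum_j\hat a_j^2Q_j,\qquad Q_j=\sum_{i\sim i'}v_iv_{i'}(\tilde x_i\cdot\tilde x_{i'})^j .$$

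Let $K_0=2\log n/(n^3\lambda)^2$ and $K_1=8\log n/\lambda^2$. We split the sum into three ranges.

* For $j\le K_0$, use $Q_j\le n\|v\|^2$. These terms total at most $C\ell^2n\sqrt{K_0}\,\|v\|^2\le C\ell\|v\|^2$.
* For $j>K_1$, all but two entries in each row are at most $1/n$, so $Q_j\le3\|v\|^2$. These terms total at most $3\ell\|v\|^2$.
* For $K_0<j\le K_1$, let $j'\in\{j,j+1\}$ be even. Within a component, replacing $j$ by $j'$ changes each entry by at most $1/n$. Between components, the entries of $\mathbf G^{\circ j'}$ are at most $1/n$. So $Q_j\le v^\top\mathbf G^{\circ j'}v+2\|v\|^2$. By (2), these terms total at most $C\ell^2K_1\,v^\top\mathbf H^\infty v$.

Over $\mathcal I$ we have $\sum\ell=2R(J+1)$ and $\sum\ell^2\le4R^2$. Using $\lambda\|v\|^2\le v^\top\mathbf H^\infty v$, we conclude that
$$\mathbb E\,\mathbf A\preceq C\Big(\frac{R\log^2n}\lambda+\frac{R^2\log^2n}{\lambda^2}\Big)\mathbf H^\infty .$$
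This gives (16) for $R=c\lambda/\log^2n$ with $c$ small enough. ∎
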